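\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\nH}[1]{\|#1\|_{\cH}}

\begin{document}

\title{Limits of Sample-Space Robustness for Support Vector Machines}
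\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regularized support vector machine (SVM) is robust to disturbance in its feature space. Xu, Caramanis and Mannor showed that, for smooth kernels, some of this robustness passes to the sample space. We determine how much can pass for the best possible kernel. Take $m$ samples in $\R^n$ whose two classes are at $\ell_p$ distance at least one, so that the nearest neighbor rule withstands every disturbance smaller than $1/2$, and let $L=\min(n,\log m)$. We prove that the largest disturbance that any kernel can guarantee for the SVM has order exactly $L^{-1}(L/n)^{\max(1/2-1/p,\,0)}$. The kernel is arbitrary and may be tuned to $n$, $m$ and $p$, and the regularization coefficient may be chosen after seeing the data. For every norm, the order is $1/n$ once $m\ge e^n$. A continuous kernel that is not tuned to the class distance loses a power of $m$ when $n\ge4$, and the exponent tends to $1/2$ as $n$ grows. The Laplace kernel attains this limiting exponent. The main argument iterates robustness: an SVM that is too robust could fit arbitrary labels at a cost that no Hilbert norm allows.
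\end{abstract}

\section{Introduction}

The support vector machine \citep{Boser92,Cortes95} maximizes a margin that is measured in a feature space. \citet{Xu09} gave this margin an operational meaning. On non-separable data, penalizing the norm of the classifier is the same as minimizing the worst hinge loss under a bounded total disturbance of the feature vectors. Noise and adversaries, however, act on the samples themselves. Xu et al.\ therefore showed that if the feature map has a modulus of continuity, then robustness in the feature space implies robustness in the sample space, and they based a proof of consistency on this implication. The sample-space radius obtained in this way can be very small. This leaves open whether a sharper analysis, or a better kernel, would make the SVM about as robust as the data allow.

In this paper we show that neither can, and we find the exact size of the loss. We consider the most favorable data: the labels are noiseless and the two classes are far apart. We ask how far a training sample must be moved before the SVM misclassifies it. The results are as follows.
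\begin{itemize}
\item For every norm on $\R^n$ and every kernel, there is a set of at most $m$ samples on which the SVM is less robust than the nearest neighbor rule by a factor of order $\min(n,\log m)$, whatever the regularization coefficient.
\item For the $\ell_p$ norms we find the exact order of this factor for the best kernel, for all $n$, all $p$ and all $m\ge65$. It is $\min(n,\log m)$ for $p\le2$, and it grows to $\sqrt{n\min(n,\log m)}$ at $p=\infty$. In particular, $65$ samples force a loss of order $\sqrt n$ under $\ell_\infty$ disturbance.
\item We construct kernels that attain these bounds. For $p\le2$ and $\log m\le n$, a Laplace kernel of suitable bandwidth is optimal among all kernels, up to a constant.
\item If one continuous kernel must serve for all class distances, the loss is unbounded in each fixed dimension $n\ge3$, and it grows faster than $m^{1/2-1/(n-1)}$. The Laplace kernel of unit bandwidth loses only $O(\sqrt m\log m)$, in every dimension.
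\end{itemize}

\subsubsection*{Feature Space and Sample Space}
\citet{Akaho02} observed that the two margins differ and proposed an algorithm that enlarges the second. Lower bounds on the sample-space margin of kernel machines come from the continuity argument of \citet{Xu09}, worked out for standard kernels by \citet{Ribeiro25}, and from the pointwise certificates of \citet{Hein17}.\footnote{The appendix of \citet{Xu09}, in its arXiv version, asserts that for radial kernels the worst disturbance in a sample-space ball is exactly as harmful as the worst disturbance in the corresponding feature-space ball. Only the inequality holds. For $\bw=\Phi(\bx)$, no disturbance of $\bx$ increases $\langle\bw,\Phi(\bx)\rangle$, while a feature-space disturbance does. We do not use that statement.} Recent experiments find that well-tuned Laplace and Gaussian machines are more robust than standard neural networks \citep{Yadav26}.

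The negative results that we know concern particular models. These include linear and quadratic classifiers \citep{Fawzi18}, networks in the lazy regime \citep{Wang22}, and maximum-margin two-layer ReLU networks on nearly orthogonal or clustered data \citep{Vardi22,Frei23}. The last two papers are the closest to ours in spirit, since they show that margin maximization can select a fragile classifier when a robust one is available. They rely on the explicit form of the optimality conditions. To our knowledge, no earlier bound on the margin of the trained classifier covers all kernels, and none identifies the best margin attainable.

A barrier of order $n^{1/p-1/2}$ is known for the \emph{certificates} of randomized smoothing \citep{Yang20,Blum20,Kumar20}. \citet{Yang20} derive it from metric cotype, and we also borrow from \citet{Mendel08} the comparison of half-period shifts with small dense shifts on a discrete torus. Our bounds concern the actual margin of the SVM. They contain a further factor, depending on $m$, that is present even for the Euclidean norm. The idea of hiding the label in a tiny displacement, used in Lemma~\ref{lem:shift} and Theorem~\ref{thm:fixed}, goes back to \citet{Tanay16} and \citet{Tsipras19}.

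{\bf Structure of the Paper:} Section~\ref{sec:margin} states the main theorem and proves the bound that holds for every norm. Section~\ref{sec:lp} strengthens it for $\ell_p$ with $p>2$. Section~\ref{sec:opt} constructs the matching kernels, and Section~\ref{sec:fixed} treats kernels that are fixed in advance. Section~\ref{sec:conclude} discusses the scope of the results.

{\bf Notation:} Vectors are in boldface, and $\|\cdot\|$ is the norm on $\R^n$ that measures disturbance. A kernel is a function $k(\bx,\bx')=\langle\Phi(\bx),\Phi(\bx')\rangle$, where $\Phi$ is any map from $\R^n$ to a Hilbert space $\cH$. We assume no regularity unless we say so. For $\bu\in\cH$ we write $\bu(\bx)=\langle\bu,\Phi(\bx)\rangle$. The set of points within distance $\rho$ of $A$ is $A^\rho$. Logarithms are natural, $L=\min(n,\log m)$, and $C$ denotes an absolute constant that may change from line to line.

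\section{Sample-Space Margin and Regularization}\label{sec:margin}

A sample $\{\bx_i,y_i\}\subset\R^n\times\{-1,+1\}$ may contain repetitions, and always contains both labels. Following \citet{Xu09}, an \emph{SVM solution} is a function $f=\langle\bw,\Phi(\cdot)\rangle+b$ that minimizes
\begin{equation}\label{eq:svm}
c\nH{\bw}+\sum_i\max\big[1-y_if(\bx_i),\,0\big]
\end{equation}
for some $c>0$. All our negative results hold, with the same proofs, if $\nH{\bw}$ is replaced by its square.

\begin{definition}
The \emph{class distance} of a sample is the least distance between two of its points with opposite labels. The sample is \emph{separated} if this distance is at least $1$. A function $f$ \emph{withstands} $\rho$ on the sample if $y_if(\bx_i+\bdel)>0$ for all $i$ and all $\|\bdel\|\le\rho$.
\end{definition}

Thus $f$ withstands $\rho$ exactly when it makes no training error under any disturbance with $\sum_i\|\bdel_i\|\le\rho$, which is the basic uncertainty set of \citet{Xu09}. The box-type set gives the same notion. On a separated sample the nearest neighbor rule withstands every $\rho<1/2$, and on two points at distance $1$ nothing withstands $1/2$.

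\begin{definition}
A kernel is \emph{$(m,\rho)$-robust} if, on every separated sample of size at most $m$, some SVM solution withstands $\rho$. We denote by $\rho^*(m)$ the supremum of those $\rho$ for which an $(m,\rho)$-robust kernel exists.
\end{definition}

This definition favors the SVM. The kernel may depend on $n$, $m$ and the norm. By rescaling, it also knows a lower bound on the class distance. The coefficient $c$ and the minimizer may be picked for each sample.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n\ge1$ and $m\ge65$.
\begin{enumerate}
\item For every norm on $\R^n$,
\[\frac1{256\,n}\le\rho^*(m)\le\frac CL.\]
\item For the $\ell_p$ norm, $1\le p\le\infty$, with $\alpha=\max(1/2-1/p,\,0)$,
\[\frac1{CL}\Big(\frac Ln\Big)^{\alpha}\le\rho^*(m)\le\frac CL\Big(\frac Ln\Big)^{\alpha}.\]
\end{enumerate}
\end{theorem}

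The upper bounds are Propositions~\ref{prop:any} and~\ref{prop:lp}, and the lower bounds are Proposition~\ref{prop:kernels}. We begin with some elementary facts. For finite nonempty sets $A,B\subset\R^n$, let $\gamma(A,B)$ be the distance between the convex hulls of $\Phi(A)$ and $\Phi(B)$. Equivalently,
\[\gamma(A,B)=\max_{\nH{\bw}\le1}\Big[\min_{\bx\in A}\bw(\bx)-\max_{\bx\in B}\bw(\bx)\Big].\]
Suppose $A$ and $B$ are the positive and negative classes of a sample, and let $\bu,\bv$ be nearest points of the two hulls. If $\gamma=\nH{\bu-\bv}>0$, the maximum-margin classifier is $2F/\gamma^2$, where
\begin{equation}\label{eq:F}
F(\bx)=\bu(\bx)-\bv(\bx)-\tfrac12\big(\nH{\bu}^2-\nH{\bv}^2\big)
\end{equation}
\citep{Bennett00}. It has zero hinge loss, and its weight vector has norm $2/\gamma$.

\begin{lemma}\label{lem:facts}
Let $f=\langle\bw,\Phi\rangle+b$ minimize \eqref{eq:svm}, and let $\gamma=\gamma(A,B)$.
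\begin{enumerate}
\item[(a)] If $(\bw_0,b_0)$ has zero hinge loss, then $\nH{\bw}\le\nH{\bw_0}$.
\item[(b)] The number of positive samples with $f(\bx_i)<1$ is at most the number of negative samples.
\item[(c)] If every point occurs at least $j\ge1$ times and $c<j\gamma$, then $f$ is the maximum-margin classifier.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), compare the two objective values. If (b) failed, a small increase of $b$ would lower the objective. For (c), let $H$ be the total hinge loss of $f$. Averaging the individual losses with the convex weights that define $\bu$ and $\bv$ gives $H/j\ge2-\gamma\nH{\bw}$. So the objective is at least $2c/\gamma+(1-c/(j\gamma))H$. The maximum-margin classifier achieves $2c/\gamma$. Hence $H=0$, and $\nH{\bw}$ is minimal subject to this.
\end{proof}

The next lemma drives the proof of both upper bounds. It turns robustness of the \emph{solution} into a statement about the \emph{kernel}, and this statement can be iterated.

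\begin{lemma}\label{lem:step}
Let $k$ be $(m,\rho)$-robust. Let $A,B$ be finite nonempty sets at distance at least $1$, with $|A|(|B|+1)+|B|\le m$. Then every finite nonempty $B'\subseteq B^\rho$ satisfies
\[\gamma(A,B')\ge\tfrac12\gamma(A,B).\]
\end{lemma}
\begin{proof}
We may assume $\gamma(A,B)>0$. Take $|B|+1$ copies of each point of $A$ with label $+1$, and one copy of each point of $B$ with label $-1$. Let $f=\langle\bw,\Phi\rangle+b$ be an SVM solution that withstands $\rho$ on this sample. By Lemma~\ref{lem:facts}(a), $\nH{\bw}\le2/\gamma(A,B)$. By Lemma~\ref{lem:facts}(b), $f\ge1$ on $A$. Since $f<0$ on $B'$, we get $\gamma(A,B')\ge1/\nH{\bw}$.
\end{proof}

Put $M=\lfloor\sqrt m\rfloor-1$. The size condition holds whenever $|A|,|B|\le M$. Since $\gamma$ is symmetric, we can move the two sets in turn.

\begin{corollary}\label{cor:chain}
Let $k$ be $(m,\rho)$-robust, and let $A_0,\dots,A_T$ and $B_0,\dots,B_T$ be nonempty sets of size at most $M$. Suppose that for each $t<T$ we have $A_{t+1}\subseteq A_t^\rho$ and $B_{t+1}\subseteq B_t^\rho$, and that $A_t$ is at distance at least $1$ from $B_t\cup B_{t+1}$. Then $\gamma(A_T,B_T)\ge4^{-T}\gamma(A_0,B_0)$.
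\end{corollary}

Against this we set the classical fact that a Hilbert space cannot shatter many points with a large margin \citep[see, e.g.,][]{Gurvits01}.

\begin{lemma}\label{lem:shatter}
Let $\bv_0,\bv_1,\dots,\bv_J\in\cH$ with $J\ge2$. There are disjoint nonempty $I,I'\subseteq\{1,\dots,J\}$ such that the means of $(\bv_i)_{i\in I}$ and $(\bv_i)_{i\in I'}$ are at squared distance at most $18J^{-2}\sum_{i=1}^J\nH{\bv_i-\bv_0}^2$.
\end{lemma}
\begin{proof}
Let $j=\lfloor J/2\rfloor\ge J/3$. For each $i\le j$, put one of $2i-1,2i$ in $I$ and the other in $I'$, independently at random. The expected squared distance between the means is $j^{-2}\sum_{i\le j}\nH{\bv_{2i-1}-\bv_{2i}}^2\le2j^{-2}\sum_{i\le J}\nH{\bv_i-\bv_0}^2$.
\end{proof}

\begin{proposition}\label{prop:any}
For every norm and every $m\ge65$, $\rho^*(m)\le C/L$.
\end{proposition}
\begin{proof}
The idea is to start from two points that are easy to separate, and to spread them into a labeling that is hard to separate. One coordinate is reserved to keep the classes apart on the way.

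Let $k$ be $(m,\rho)$-robust. Since $\rho<1/2$, we may assume that $L$ exceeds any given absolute constant. Choose a unit vector $\be$ and a linear functional $\zeta$ of norm one with $\zeta(\be)=1$. By comparison of volumes, the ball of radius $4$ in $\ker\zeta$ contains $J=\min(2^{n-1},M)$ points $\bx_1,\dots,\bx_J$ at mutual distance at least $2$. Among them let $\ba,\ba'$ maximize $\Delta=\nH{\Phi(\ba)-\Phi(\ba')}$. We have $\Delta>0$, because a robust kernel separates any two of these points.

Let $I,I'$ be disjoint nonempty index sets. Move one copy of $\ba$ to each $\bx_i$, $i\in I$, and one copy of $\ba'$ to each $\bx_j$, $j\in I'$, along the polygonal paths
\[\ba\to\ba+\be/2\to\bx_i+\be/2\to\bx_i,\qquad \ba'\to\ba'-\be/2\to\bx_j-\be/2\to\bx_j.\]
Any point on a leg of a path of the first kind is at distance at least $1$ from any point on the corresponding leg of a path of the second kind. On the first and third legs this is the triangle inequality, and on the second leg the values of $\zeta$ differ by $1$. The legs have lengths at most $1/2$, $8$ and $1/2$. So all paths can be traversed together, leg by leg, in $T\le9/\rho+3\le11/\rho$ steps of length at most $\rho$. Corollary~\ref{cor:chain} gives
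\begin{equation}\label{eq:spread}
\gamma\big(\{\bx_i\}_{i\in I},\{\bx_j\}_{j\in I'}\big)\ge4^{-11/\rho}\Delta .
\end{equation}
By Lemma~\ref{lem:shatter} with $\bv_i=\Phi(\bx_i)$ and $\bv_0=\Phi(\ba)$, the left side is at most $\Delta\sqrt{18/J}$ for some $I,I'$. Hence $31/\rho\ge\log(J/18)$, which is at least $L/3$ when $L$ is large.
\end{proof}

\begin{remark}
The Hilbert structure enters only after \eqref{eq:spread}. Suppose we regularize with any seminorm on functions that vanishes on constants, and the resulting classifier is $(m,\rho)$-robust. The same proof shows that every labeling of the $J$ points can be fitted with seminorm at most $4^{11/\rho}$ times the cost of separating the cheapest pair. The Lipschitz seminorm \citep{vonLuxburg04} does withstand every $\rho<1/2$, and it does shatter exponentially many points at constant cost. For the SVM, Lemma~\ref{lem:shatter} forbids this. The dimension-free capacity bound that makes the SVM generalize is thus also what limits its robustness.
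\end{remark}

\begin{remark}
The failure need not be confined to a rare point. Let $k$ be strictly positive definite and $\rho>\rho^*(m)$. By Lemma~\ref{lem:facts}(c), on some separated sample the maximum-margin classifier fails to withstand $\rho$ at some point. Give that point probability $0.99$, and spread the rest over the other points. Train on $m'\to\infty$ independent draws with $c=o(m')$, a regime that includes the one in which \citet{Xu09} prove consistency. By Lemma~\ref{lem:facts}(c), almost surely the SVM is eventually that same classifier. Its test error is then zero, while its test error under disturbance of size $\rho$ is at least $0.99$.
\end{remark}

\section{Disturbance in $\ell_p$ for $p>2$}\label{sec:lp}

For $p>2$, a small disturbance can change all coordinates at once, while the classes may differ in only a few. To exploit this we need a second consequence of robustness: the feature map cannot respond coherently to small shifts at many distant places.

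\begin{lemma}\label{lem:shift}
Let $k$ be $(m,\rho)$-robust and $J\le M$. Let $\bx_i^+,\bx_i^-$, $i\le J$, satisfy $\|\bx_i^+-\bx_i^-\|\le\rho$, and suppose that any two of these points with different indices are at distance at least $1$. For $\bv_0\in\cH$ put
\[\Delta=\Big\|\frac1J\sum_i\big(\Phi(\bx_i^+)-\Phi(\bx_i^-)\big)\Big\|_{\cH},\qquad
\sigma^2=\frac1J\sum_i\sum_{\pm}\nH{\Phi(\bx_i^\pm)-\bv_0}^2 .\]
Then $\Delta^2\le110\,J^{-1/3}\sigma^2$.
\end{lemma}
\begin{proof}
Assume $\Delta>0$. Let $\bw$ be the unit vector along the mean that defines $\Delta$, and put $a_i^\pm=\langle\bw,\Phi(\bx_i^\pm)-\bv_0\rangle$. For $t\in\R$ let $I_t=\{i:a_i^-\le t,\ a_i^+\ge t+\Delta/2\}$. Then
\[\int_\R|I_t|\,dt\ge\sum_i(a_i^+-a_i^--\Delta/2)=J\Delta/2 .\]
For disjoint nonempty $I,I'\subseteq I_t$, the vector $\bw$ shows that $\gamma(\{\bx_i^+\}_{I},\{\bx_i^-\}_{I'})\ge\Delta/2$. Lemma~\ref{lem:step} then gives $\gamma(\{\bx_i^+\}_{I},\{\bx_i^+\}_{I'})\ge\Delta/4$. If $|I_t|\ge2$, Lemma~\ref{lem:shatter} yields $\Delta/4\le\sqrt{18J}\,\sigma/|I_t|$, so
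\[|I_t|\le17\sigma\sqrt J/\Delta .\]
This also holds if $|I_t|\le1$, since $\Delta\le\sqrt2\sigma$. Moreover, each $i\in I_t$ has $\max_\pm|a_i^\pm|\ge|t|$, so $|I_t|\le J\sigma^2/t^2$. Using $\int_\R\min(P,Q/t^2)\,dt=4\sqrt{PQ}$, we obtain $J\Delta/2\le4(17\sigma^3J^{3/2}/\Delta)^{1/2}$. That is, $\Delta^3\le1088\,\sigma^3J^{-1/2}$.
\end{proof}

\begin{proposition}\label{prop:lp}
For the $\ell_p$ norm with $2<p\le\infty$ and every $m\ge65$,
\[\rho^*(m)\le CL^{-1}(L/n)^{1/2-1/p}.\]
\end{proposition}
\begin{proof}
We first outline the argument. We restrict the feature map to a discrete torus and expand it in characters. Lemma~\ref{lem:shift} shows that frequencies with few odd coordinates carry almost none of its energy. Corollary~\ref{cor:chain} shows that they must carry a much larger share, because small dense noise wipes out all other frequencies. This contradiction gives the result for large $L$. A shorter argument handles bounded $L$.

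Let $k$ be $(m,\rho)$-robust. Since $\rho<1/2$, we may assume that $n$ exceeds any given absolute constant.

\medskip\noindent Step 1: The torus. Let $N=\lfloor n/2\rfloor$, let $q\ge4$ be even, and let $R>0$. Embed $G=\mathbb{Z}_q^N$ in $\R^{2N}\subseteq\R^n$ by
\[\bz\mapsto R\big(\cos(2\pi z_j/q),\,\sin(2\pi z_j/q)\big)_{j\le N}.\]
We identify $G$ with its image, and note two facts.
\begin{enumerate}
\item[(G1)] Adding an element of $\{-1,0,1\}^N$ moves a point by at most $\rho_0=2\pi R(2N)^{1/p}/q$.
\item[(G2)] If two points differ in $j$ coordinates by amounts in $[q/4,3q/4]$, their distance is at least $Rj^{1/p}$. Indeed, each such coordinate gives a planar chord of length at least $\sqrt2R$, hence a real coordinate that differs by at least $R$.
\end{enumerate}
For $\xi\in G$ let $\chi_\xi(\bz)=\exp(2\pi i\,\xi\cdot\bz/q)$, and let $\odd(\xi)$ be the number of odd coordinates of $\xi$. Expand $\Phi=\sum_\xi\hat\Phi(\xi)\chi_\xi$ on $G$, in the complexification of $\cH$, and put $P(\xi)=\nH{\hat\Phi(\xi)}^2$. From now on $\bz$ is uniform on $G$. For any coefficients $\lambda_{\bs}$, Parseval's identity reads
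\begin{equation}\label{eq:parseval}
\E_\bz\Big\|\sum_{\bs}\lambda_\bs\Phi(\bz+\bs)\Big\|_\cH^2=\sum_\xi P(\xi)\Big|\sum_\bs\lambda_\bs\chi_\xi(\bs)\Big|^2 .
\end{equation}
Let $\bd$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $\bd_1,\bd_2,\dots$ be copies of it. All random elements below are independent. Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$,
\begin{equation}\label{eq:mu}
\mu(\xi):=\E\chi_\xi(\bd)=\prod_j\cos^2(\pi\xi_j/q)\le\exp\big(-\pi^2\odd(\xi)/q^2\big).
\end{equation}
Define
\[\nu(\xi)=2(1-\mu(\xi))P(\xi),\qquad D=\sum_\xi\nu(\xi)=\E\nH{\Phi(\bz+\bd)-\Phi(\bz)}^2 .\]
For our choices of $R$, the set $G$ contains two points at distance at least $1$, so $\Phi$ is not constant on $G$. As $\mu(\xi)<1$ for $\xi\ne0$, we have $D>0$. Finally, any random $\be\in\{0,q/2\}^N$ satisfies
\begin{equation}\label{eq:start}
P(\xi)\,\E|\chi_\xi(\be+\bd)-1|^2=P(\xi)\big(2-2\mu(\xi)\E\chi_\xi(\be)\big)\ge\nu(\xi).
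\end{equation}

\medskip\noindent Step 2: Sixty-five samples force $\rho\le Cn^{1/p-1/2}$. Take $R=1$, and let $q$ be the largest even integer with $q^2\le N/8$. Suppose that $\rho\ge2\rho_0$. Let $\be$ equal $q/2$ in one uniformly random coordinate and $0$ elsewhere. Put
\[B'=\{\bz+\be+\bd_i:i\le32\},\qquad A'=\bz+\{-1,0,1\}^N .\]
By (G2), $\bz$ is at distance at least $1$ from $\bz+\be+\bd$ and from $B'$. Apply Lemma~\ref{lem:step} to replace $\{\bz+\be+\bd\}$ by $B'$, and again to replace $\{\bz\}$ by $A'$. The second application needs at most $2\cdot32+1=65$ samples. We obtain
\[\tfrac14\nH{\Phi(\bz+\be+\bd)-\Phi(\bz)}\le\gamma(A',B')\le\Big\|\frac1{32}\sum_{i\le32}\Phi(\bz+\be+\bd_i)-\E_{\bd'}\Phi(\bz+\bd')\Big\|_\cH,\]
where $\bd'$ is another copy of $\bd$. Square and take expectations. By \eqref{eq:parseval} and \eqref{eq:start},
\[\frac D{16}\le\sum_\xi P(\xi)\Big[\frac{4\,\odd(\xi)}N\mu(\xi)^2+\frac{1-\mu(\xi)^2}{32}\Big].\]
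By \eqref{eq:mu} and the inequality $\mu\log(1/\mu)\le1-\mu$, we have $\odd(\xi)\mu(\xi)^2\le(q^2/\pi^2)(1-\mu(\xi))$. So the right side is at most $\big(\frac1{4\pi^2}+\frac1{32}\big)D<D/16$, a contradiction. Hence $\rho<2\rho_0\le Cn^{1/p-1/2}$.

This proves the proposition when $L$ is below any given absolute constant. From now on $L$ is large.

\medskip\noindent Step 3: Parameters for large $L$. Set
\[l=\lfloor L/500\rfloor,\quad \tau=l/N,\quad J=\lceil e^{l/10}\rceil,\quad T=\lfloor l/240\rfloor,\quad R=(2/l)^{1/p}.\]
Let $q'$ be the largest even integer with $q'^2\le N/l$, and let $q=Tq'$. Then $N\ge144\,l$, $q'\ge12$, $q^2\le Nl$ and $J\le M$. Also
\[\rho_0=\frac{2\pi(4N/l)^{1/p}}{Tq'}\le CL^{-1}(L/n)^{1/2-1/p}.\]
It therefore suffices to derive a contradiction from $\rho\ge\rho_0$.

Since $q^2\le Nl$, \eqref{eq:mu} gives
\[\min(1,\tau\,\odd(\xi))\le l^2\min(1,\odd(\xi)/q^2)\le2l^2(1-\mu(\xi)).\]
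Let $\bs\in\{0,q/2\}^N$ be any random vector each of whose coordinates is nonzero with probability $\tau$. Then $\chi_\xi(\bs)=\pm1$, and the value $-1$ has probability at most $\tau\,\odd(\xi)$. Hence
\begin{equation}\label{eq:sparse}
P(\xi)\,\E|\chi_\xi(\bs)-1|^2\le4l^2\nu(\xi).
\end{equation}
Call $\xi$ \emph{low} if $\odd(\xi)\le N/480$, and let $D_{\rm low}$ be the sum of $\nu(\xi)$ over low $\xi$.

\medskip\noindent Step 4: We show that
\begin{equation}\label{eq:low}
D_{\rm low}\le Cl^2e^{-l/60}D .
\end{equation}
Let $\bs_1,\dots,\bs_J$ have independent coordinates, equal to $q/2$ with probability $\tau$ and to $0$ otherwise. Two of them differ in a binomial number of coordinates, with mean at least $3l/2$. By Chernoff's bound this number is below $l/2$ with probability at most $e^{-l/3}$. So outside an event $\mathcal{B}$ of probability at most $2e^{-2l/15}$, every two differ in at least $l/2$ coordinates.

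Define $\Delta$ and $\sigma$ as in Lemma~\ref{lem:shift}, with $\bx_i^-=\bz+\bs_i$, $\bx_i^+=\bz+\bs_i+\bd$ and $\bv_0=\Phi(\bz)$. Outside $\mathcal{B}$, the lemma applies by (G1) and (G2). Conditionally on any values of the $\bs_i$, we have $\E\Delta^2\le D$ by convexity. By \eqref{eq:sparse} and the triangle inequality, $\E\sigma^2\le2D+12l^2D$. Therefore
\[\E\Delta^2\le110J^{-1/3}\cdot14\,l^2D+2e^{-2l/15}D\le Cl^2e^{-l/30}D .\]
In the other direction, apply Jensen's inequality to the average over the $\bs_i$, and use $\E\chi_\xi(\bs_i)=(1-2\tau)^{\odd(\xi)}$ and $1-2\tau\ge e^{-4\tau}$. This gives
\[\E\Delta^2\ge\sum_\xi(1-2\tau)^{2\,\odd(\xi)}\nu(\xi)\ge e^{-l/60}D_{\rm low},\]
and \eqref{eq:low} follows.

\medskip\noindent Step 5: The contradiction. Let $\be$ equal $q/2$ on a uniformly random set of exactly $l$ coordinates and $0$ elsewhere. For $0\le t\le T$ put
\[A_t=\{\bz+t\bd_i:i\le J\},\qquad B_t=\{\bz+\be+\bd+t\bd_i:i\le J\}.\]
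On the support of $\be$, a point of any $A_t$ and a point of any $B_{t'}$ differ by $q/2$ up to an error of at most $2T+1\le q/4$. By (G1) and (G2), Corollary~\ref{cor:chain} applies. Hence
\[4^{-T}\nH{\Phi(\bz+\be+\bd)-\Phi(\bz)}\le\Big\|\frac1J\sum_i\big(\Phi(\bz+\be+\bd+T\bd_i)-\Phi(\bz+T\bd_i)\big)\Big\|_\cH .\]
Let $\nu'(\xi)=P(\xi)\,\E|\chi_\xi(\be+\bd)-1|^2$. By \eqref{eq:start} and \eqref{eq:sparse}, $\nu\le\nu'\le2\nu+8l^2\nu\le10l^2\nu$. Squaring the last display and taking expectations gives
\[16^{-T}D\le10l^2\sum_\xi\nu(\xi)\,\E\Big|\frac1J\sum_i\chi_\xi(T\bd_i)\Big|^2 .\]
The expectation on the right is at most $1$. It is also at most $|\E\chi_\xi(T\bd)|^2+1/J$. Since $q'$ is even, an odd $\xi_j$ is not a multiple of $q'$. So if $\xi$ is not low,
\[|\E\chi_\xi(T\bd)|^2=\prod_j\cos^4(\pi\xi_j/q')\le\exp\big(-2\pi^2\odd(\xi)/q'^2\big)\le e^{-l/60}.\]
Using \eqref{eq:low} and $16^{-T}\ge e^{-l/80}$, we conclude that
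\[e^{-l/80}D\le10l^2\big(D_{\rm low}+2e^{-l/60}D\big)\le Cl^4e^{-l/60}D .\]
As $D>0$, this is false for large $l$.
\end{proof}

The samples and disturbed points in this proof all lie in $[-1,1]^n$, and those in Proposition~\ref{prop:any} lie in a ball of radius $5$. So neither bound depends on the sample space being unbounded.

\section{Optimal Kernels}\label{sec:opt}

We now show that the bounds are attained. Two properties suffice. The kernel should change only by a small \emph{factor} under a disturbance, and it should be negligible between the classes. The first property takes the place of the additive modulus of continuity in \citet{Xu09}. It lets us avoid any reference to the feature-space margin, which may be as small as $m^{-1/2}$.

\begin{lemma}\label{lem:suff}
Let $k(\bx,\bx')=\kappa(\bx-\bx')$ be a kernel with $\kappa\ge0$ and $\kappa(\mathbf{0})=1$, and let $\rho\le1/2$. Assume the following.
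\begin{enumerate}
\item[(I)] $\kappa(\bx+\bdel)\ge\frac34\kappa(\bx)$ for all $\bx$ and all $\|\bdel\|\le\rho$.
\item[(II)] If $\bv=\sum_{\bz\in Z}\beta_\bz\Phi(\bz)$ is a convex combination with $|Z|\le m$, and $\bx$ is at distance at least $1/2$ from $Z$, then $\bv(\bx)\le\frac1{20}\max_{\bz\in Z}\bv(\bz)$.
\end{enumerate}
Then $k$ is $(m,\rho)$-robust. Condition (II) holds whenever $\kappa(\bx)\le1/(20m)$ for all $\|\bx\|\ge1/2$.
\end{lemma}
\begin{proof}
The last claim follows from $\max_Z\bv\ge\max_\bz\beta_\bz\ge1/m$. Take a separated sample with classes $A,B$, and let $\bu,\bv,F$ be as in \eqref{eq:F}. Write $\bu$ and $\bv$ as convex combinations, with positive weights, of the images of $A_0\subseteq A$ and $B_0\subseteq B$. Since $\bu$ and $\bv$ are nearest points,
\begin{equation}\label{eq:kkt}
\bu(\bx)-\bv(\bx)\ge\nH{\bu}^2-\langle\bu,\bv\rangle\quad\text{for }\bx\in A,\text{ with equality on }A_0,
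\end{equation}
and symmetrically for $B$. Let $Q=\max(\max_{A_0}\bu,\max_{B_0}\bv)>0$. By (II), $\bv\le Q/20$ on $A^{1/2}$ and $\bu\le Q/20$ on $B^{1/2}$. In particular $0\le\langle\bu,\bv\rangle\le Q/20$.

The equality case of \eqref{eq:kkt} gives $\bu\le\nH{\bu}^2+Q/20$ on $A_0$, and likewise for $\bv$ on $B_0$. Hence $\nH{\bu}^2+\nH{\bv}^2\ge19Q/20$. The inequality in \eqref{eq:kkt} gives $\bu\ge\nH{\bu}^2-Q/20$ on $A$. So for $\bx\in A$ and $\|\bdel\|\le\rho$, condition (I) yields
\[F(\bx+\bdel)\ge\tfrac34\big(\nH{\bu}^2-\tfrac Q{20}\big)-\tfrac Q{20}-\tfrac12\nH{\bu}^2+\tfrac12\nH{\bv}^2\ge\tfrac{19}{80}Q-\tfrac7{80}Q>0 .\]
Symmetrically, $F<0$ on $B^\rho$. Thus $\bu\ne\bv$, and by Lemma~\ref{lem:facts}(c) a positive multiple of $F$ is an SVM solution.
\end{proof}

\begin{proposition}\label{prop:kernels}
The lower bounds in Theorem~\ref{thm:main} hold.
\end{proposition}
\begin{proof}
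We verify Lemma~\ref{lem:suff} for three kernels. Note that $e^{-1/4}>3/4$.

\medskip\noindent Step 1: Any norm and any $m$. Let $\varphi(\bx)=e^{-64n\|\bx\|}$ and $\kappa=\varphi*\varphi/\int\varphi^2$. This is a kernel, with feature map proportional to $\bx\mapsto\varphi(\cdot-\bx)\in L^2(\R^n)$. Clearly $\kappa(\bx+\bdel)\ge e^{-64n\|\bdel\|}\kappa(\bx)$, so (I) holds with $\rho=1/(256n)$. The triangle inequality gives $\varphi(\bz)\varphi(\bx-\bz)\le\sqrt{\varphi(\bx)\varphi(\bz)\varphi(\bx-\bz)}$. By Cauchy--Schwarz and $\int\varphi=2^n\int\varphi^2$, it follows that
\[\kappa(\bx)\le2^ne^{-32n\|\bx\|}.\]
To check (II), let $Q=\max_Z\bv$, and let $Z_0$ be a maximal subset of $Z$ with mutual distances above $1/64$. Every point of $Z$ is within $1/64$ of $Z_0$. Since $\kappa\ge e^{-n}$ on the ball of radius $1/64$, the total weight within $1/64$ of any $\bz\in Z_0$ is at most $e^nQ$. Using $\|\bx-\bz\|\ge1/2$, we get
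\[\bv(\bx)\le e^nQ\cdot2^ne^{n/2}\sum_{\bz\in Z_0}e^{-32n\|\bx-\bz\|}\le Q\,(2e^{-13/2})^n\sum_{\bz\in Z_0}e^{-16n\|\bx-\bz\|}.\]
The balls of radius $1/128$ around the points of $Z_0$ are disjoint. Also, $\int e^{-t\|\bz\|}d\bz$ equals $n!\,t^{-n}$ times the volume of the unit ball. So the last sum is at most $e^{n/8}128^nn!\,(16n)^{-n}\le(8e^{1/8})^n$. Hence $\bv(\bx)\le(16e^{-51/8})^nQ\le Q/20$.

Now put $\Lambda=\log(40m)\le2\log m$. If $\Lambda>n$, then $L\ge n/2$, and Step 1 also gives the lower bound for $\ell_p$. So assume $\Lambda\le n$, in which case $L\le\Lambda\le2L$.

\medskip\noindent Step 2: $1\le p\le2$. The Laplace function $\kappa(\bx)=\exp(-2\Lambda\|\bx\|_p)$ is positive definite \citep{Schoenberg38}. It satisfies (I) with $\rho=1/(8\Lambda)$, and it is at most $1/(40m)$ when $\|\bx\|_p\ge1/2$.

\medskip\noindent Step 3: $2<p<\infty$. Lemma~\ref{lem:psi} in the appendix provides an even, log-concave, positive definite function $\psi$ on $\R$ with
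\[|t/K|^p\le-\log\psi(t)\le Kt^2+|Kt|^p,\qquad K=17 .\]
Let $\Theta(\bx)=-\sum_j\log\psi(4K\Lambda^{1/p}x_j)$. Then $\Theta$ is convex and nonnegative, and $e^{-\Theta}$ is positive definite. By H\"older's inequality,
\[\Lambda\|4\bx\|_p^p\le\Theta(\bx)\le16K^3\Lambda^{2/p}n^{1-2/p}\|\bx\|_p^2+\Lambda(4K^2\|\bx\|_p)^p .\]
So $\Theta(\bx)\ge\Lambda$ if $\|\bx\|_p\ge1/4$, and $\Theta(\bx)\le\Lambda$ if $\|\bx\|_p\le r:=(\Lambda/n)^{1/2-1/p}/(8K^2)$. We mix dilations of this kernel:
\[\kappa(\bx)=\int_1^\infty\Lambda e^{-\Lambda(s-1)}e^{-\Theta(\bx/s)}\,ds .\]
If $\|\bx\|_p\ge1/2$, splitting the integral at $s=2$ gives $\kappa(\bx)\le2e^{-\Lambda}=1/(20m)$. Next let $\eta=1/(8\Lambda)$ and $\|\bdel\|_p\le\eta r$. For $s\ge1$, convexity gives
\[\Theta\Big(\frac{\bx+\bdel}{s+\eta}\Big)\le\frac s{s+\eta}\Theta\Big(\frac\bx s\Big)+\frac\eta{s+\eta}\Theta\Big(\frac\bdel\eta\Big)\le\Theta\Big(\frac\bx s\Big)+\frac18 .\]
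Restricting the integral for $\kappa(\bx+\bdel)$ to $[1+\eta,\infty)$ and shifting it by $\eta$, we obtain $\kappa(\bx+\bdel)\ge e^{-\Lambda\eta-1/8}\kappa(\bx)=e^{-1/4}\kappa(\bx)$. So (I) holds with $\rho=\eta r$, which has the required order.

For $p=\infty$, use the kernel for $p'=\max(3,\log n)$ and the inequalities $\|\bx\|_\infty\le\|\bx\|_{p'}\le e\|\bx\|_\infty$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Fixed Kernels}\label{sec:fixed}

The kernels of the previous section are matched to the class distance. In the consistency theorem of \citet{Xu09}, by contrast, one kernel is fixed and only $c$ varies with $m$. We show that the loss is then much larger, and that it affects a constant fraction of one class. In this section the norm is Euclidean.

\begin{theorem}\label{thm:fixed}
Let $k$ be a continuous kernel on $\R^n$, $n\ge3$. There is $r_0>0$ with the following property. For every $\eta>0$ and all large $m$, there is a sample of size at most $m$ such that:
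\begin{enumerate}
\item its class distance is at least $r_0m^{-1/(n-1)}$;
\item for every SVM solution $f$, at least a quarter of the negative samples can be moved into $\{f>0\}$ by a disturbance of norm at most $\eta m^{-1/2}$.
\end{enumerate}
\end{theorem}

The ratio of the sample-space margin to the class distance is therefore $o(m^{-1/2+1/(n-1)})$. It tends to zero already for $n=3$.

\begin{proof}
We place well-spaced points next to a level set of one function in $\cH$, and let the side of the level set determine the label. Reading the side costs a norm of order $\sqrt m$, while memorizing the labels costs much more.

If $\Phi$ is constant, any sample with the required class distance and more positive than negative points will do, by Lemma~\ref{lem:facts}(b). Otherwise there are $g=\langle\bw_0,\Phi\rangle+b_0$ and vectors $\ba,\be$ with $g(\ba)<0$ and $g(\ba+\be)>1$. By continuity, there is an $(n-1)$-dimensional cube $U$ orthogonal to $\be$ with $g<0$ on $U$ and $g>1$ on $U+\be$. Choose $m$ grid points $\ba_i\in U$ at mutual distance at least $r_0m^{-1/(n-1)}$, where $r_0$ depends only on $U$.

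\medskip\noindent Step 1: Close pairs. Let $H=\lceil2\|\be\|\sqrt m/\eta\rceil$. For $h=0,\dots,H$, let $t_i(h)$ be the first $t\in[0,1]$ with $g(\ba_i+t\be)=h/H$. These numbers increase with $h$, so some $h<H$ satisfies $\sum_i(t_i(h+1)-t_i(h))\le m/H$. At least $m/2$ of the terms are at most $2/H$. Keep only those indices, and put
\[\bx_i^-=\ba_i+t_i(h)\be,\qquad\bx_i^+=\ba_i+t_i(h+1)\be .\]
Then $\|\bx_i^+-\bx_i^-\|\le\eta m^{-1/2}$, and points with different indices are at distance at least $r_0m^{-1/(n-1)}$. The function $2(Hg-h)-1$ equals $\pm1$ at $\bx_i^\pm$, and its weight vector has norm $W=2H\nH{\bw_0}$.

\medskip\noindent Step 2: The labels. Let $J=\lfloor m/7\rfloor$. Fix $\theta>0$ so small that $W\theta\le\sqrt J/6$ for all large $m$. The compact set $\Phi(U+[0,1]\be)$ can be split into finitely many parts of diameter at most $\theta$, whose number does not depend on $m$. For large $m$ we can therefore find $J$ disjoint pairs of indices $(i_j,i_j')$ such that $\bv_j=\Phi(\bx_{i_j}^+)-\Phi(\bx_{i_j'}^+)$ has norm at most $\theta$.

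Let $\phi(t)=\max(-1,\min(1,t))$, and let $\epsilon_j$ be independent uniform signs. The contraction principle \citep[Section 4.2]{Ledoux91} says that composing with a $1$-Lipschitz function does not increase the expected supremum of a Rademacher sum. Hence
\[\E\sup_{\nH{\bw}\le W}\sum_j\epsilon_j\phi(\langle\bw,\bv_j\rangle)\le W\,\E\Big\|\sum_j\epsilon_j\bv_j\Big\|_\cH\le W\theta\sqrt J\le J/6 .\]
Fix signs for which the supremum is at most $J/6$. In pair $j$, call $i_j$ positive and $i_j'$ negative if $\epsilon_j=1$, and reverse the roles otherwise. The sample consists of six copies of $(\bx_i^+,+1)$ for each positive $i$, and one copy of $(\bx_i^-,-1)$ for each negative $i$.

\medskip\noindent Step 3: The solutions. Let $f=\langle\bw,\Phi\rangle+b$ be an SVM solution. By Lemma~\ref{lem:facts}, $\nH{\bw}\le W$, and $f(\bx_i^+)\ge1$ for at least $5J/6$ positive indices. Suppose that in $J'$ pairs we have $f(\bx_i^+)\ge1$ at the positive index and $f(\bx_i^+)\le0$ at the negative index. Each such pair has $\epsilon_j\phi(\langle\bw,\bv_j\rangle)=1$. So $J'-(J-J')\le J/6$, that is, $J'\le7J/12$. Hence at least $5J/6-7J/12=J/4$ negative indices have $f(\bx_i^+)>0$.
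\end{proof}

The limiting exponent $1/2$ cannot be increased.

\begin{theorem}\label{thm:laplace}
Let $k(\bx,\bx')=e^{-\|\bx-\bx'\|}$ on $\R^n$, for any $n$. On every sample of size $m$ with class distance at least $r$, where $0<r\le1$, the maximum-margin classifier withstands every
\[\rho<\frac r{14\sqrt m\,\log(2m)} .\]
\end{theorem}
\begin{proof}
We split the kernel into a narrow part and a smooth part. Let $h=r/\log(2m)<1$, and write $e^{-\|\bx\|}=he^{-\|\bx\|/h}+\kappa_1(\bx)$. For $a>0$,
\[\frac{e^{-a\|\bx\|}}a=\frac1{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-a^2/(4s)}e^{-s\|\bx\|^2}\,ds .\]
Comparing $a=1$ with $a=1/h$ shows that $\kappa_1$ is a nonnegative mixture of Gaussians, hence positive definite. Also $\kappa_1(\mathbf{0})-\kappa_1(\bx)\le\|\bx\|^2/(2h)$. So we may take $\Phi=(\sqrt h\,\Phi_0,\Phi_1)$, where $\Phi_0$ is a feature map of $e^{-\|\bx-\bx'\|/h}$ and $\Phi_1$ is $h^{-1/2}$-Lipschitz.

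Let $\bu,\bv,F,\gamma$ be as in \eqref{eq:F}. Let $\bu_0,\bv_0$ be the convex combinations of $\Phi_0$ with the same weights as $\bu,\bv$, and write $\bu_0(\bx)=\langle\bu_0,\Phi_0(\bx)\rangle$. We have $\nH{\bu_0}^2,\nH{\bv_0}^2\ge1/m$ and $\langle\bu_0,\bv_0\rangle\le e^{-r/h}=1/(2m)$. Hence
\[\gamma^2\ge h\nH{\bu_0-\bv_0}^2\ge\tfrac h2\big(\nH{\bu_0}^2+\nH{\bv_0}^2\big)\ge h/m .\]
For $\|\bdel\|\le h$, positivity of the weights gives
\[|\bu_0(\bx+\bdel)-\bu_0(\bx)|\le(e^{\|\bdel\|/h}-1)\,\bu_0(\bx)\le\frac{2\|\bdel\|}h\nH{\bu_0}\le\frac{2\|\bdel\|}h\,\gamma\sqrt{2/h},\]
and the same holds for $\bv_0$. The $\Phi_1$ part of $F$ changes by at most $\gamma\|\bdel\|/\sqrt h$. Altogether, $|F(\bx+\bdel)-F(\bx)|\le7\gamma\|\bdel\|/\sqrt h$. Since $y_iF(\bx_i)\ge\gamma^2/2$ and $\gamma\sqrt h\ge h/\sqrt m$, no sign changes when $\|\bdel\|<h/(14\sqrt m)$.
\end{proof}

For comparison, passing through the feature-space margin as in \citet{Xu09} certifies a radius of order $\gamma^2$ for this kernel. On a regular simplex of side $r$ with balanced labels, that radius is of order $r/m$. Theorem~\ref{thm:laplace} improves it by nearly a factor $\sqrt m$. Theorem~\ref{thm:fixed} shows that no continuous kernel admits a further improvement by a power of $m$ that holds in all dimensions.

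\section{Concluding Remarks}\label{sec:conclude}

We have determined, up to absolute constants, how much sample-space robustness the SVM can be guaranteed by any kernel under $\ell_p$ disturbance. Robustness in the feature space does carry over to the sample space, and with a tuned kernel the Euclidean loss is only logarithmic in the number of samples. Some loss is unavoidable, however. It is polynomial in the dimension for $p>2$, and polynomial in the number of samples for a fixed continuous kernel in dimension at least four.

The negative results concern worst-case samples, and we have not optimized the constants. They assume that the kernel is chosen before the sample is seen. Some such restriction is needed, since a feature map built from the distances to the two classes reproduces the nearest neighbor rule. The proofs also use the unpenalized offset in \eqref{eq:svm}, whose effect at small bandwidth is studied by \citet{Paccolat20}. We make no claim about machines without an offset.

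Two questions remain. For fixed kernels, Theorems~\ref{thm:fixed} and~\ref{thm:laplace} leave a gap of $m^{1/(n-1)}\log m$, and we do not know whether the loss can be bounded in the plane. For norms other than $\ell_p$, the order of $\rho^*(m)$ is open in general when $\log m$ is much smaller than $n$.

\appendix
\section*{Appendix A.}
Here we construct the one-dimensional kernel used in Proposition~\ref{prop:kernels}. The point is that the constants do not depend on $p$.

\begin{lemma}\label{lem:psi}
For $2\le p<\infty$ there is an even, log-concave, positive definite function $\psi$ on $\R$ with $|t/17|^p\le-\log\psi(t)\le17t^2+|17t|^p$ for all $t$.
\end{lemma}
\begin{proof}
Let $W,W'$ have density $e^{-|u|^p}/Z$, where $Z=2\Gamma(1+1/p)\in[1,2]$. Let $U,U'$ be uniform on $[-1,1]$, with all four variables independent. Let $g$ be the density of $W-W'$, and let $h$ be the density of $(W+U)-(W'+U')$. As an autocorrelation, $h$ is even, positive definite and maximal at $0$. It is log-concave because convolution preserves log-concavity \citep{Prekopa73}. We have $\E W^2\le2+\int u^2e^{-u^2}du\le3$, so $h$ has variance at most $7$, and Chebyshev's inequality gives $h(0)\ge1/16$. Also $h(0)\le1/2$ and $g\le1$. Put $\psi_1=h/h(0)$.

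We first bound $\psi_1$ from below. Since $h''(t)=\frac14\big(g(t+2)-2g(t)+g(t-2)\big)\ge-\frac12$, we have $\psi_1(t)\ge1-4t^2\ge e^{-8t^2}$ for $|t|\le1/4$. The event $|W'|\le1$ has probability at least $1/e$, so $h(t)\ge\frac1{2e}e^{-(|t|+3)^p}$. For $|t|\ge1/4$ this gives $\psi_1(t)\ge e^{-1-|13t|^p}\ge e^{-16t^2-|13t|^p}$.

Next we bound $\psi_1$ from above. If $W-W'=v$, then $|W|$ or $|W'|$ is at least $|v|/2$, so $g(v)\le2e^{-|v/2|^p}$. For $|t|\ge17$ it follows that $\psi_1(t)\le32e^{-|t/4|^p}\le e^{-|t/17|^p}$.

Finally take $\psi(t)=e^{-t^2}\psi_1(t)$. For $|t|\le17$ we have $-\log\psi(t)\ge t^2\ge|t/17|^p$. The remaining inequalities follow from the bounds on $\psi_1$.
\end{proof}

\end{document}
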